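# Grounding by Hashing: Nearly Tight Bounds on the Grounding Bottleneck for Finite-Choice Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver for finite-choice logic programs instantiates a rule only once its premises hold. A conventional answer set solver instantiates everything beforehand, which can cost exponentially more. We determine, in the worst case and up to polylogarithmic factors, how much of this *grounding bottleneck* is unavoidable. We allow the ground program auxiliary atoms, but require propagation on it to reproduce the lazy solver's deductions about a set of visible facts, for every order of decisions.

Fix a program, possibly with function symbols. Let $T$ bound the size of the input, the size of the visible set (which includes every fact the solver might decide on), and the prefix firings of each solution. Given $T$ and a parameter $\lambda$, a randomized algorithm writes a ground program of size $\lambda T\,\mathrm{polylog}\,T$. This program always has the propagation property, never has a spurious model, and loses any given solution with probability at most $2^{-\lambda}$. A program with $2^H\ge2$ solutions therefore has a lossless encoding of size $HT\,\mathrm{polylog}\,T$. Conversely, a fixed four-rule program needs lossless encodings of size $\Omega(HT/\log T)$, even when the ground solver propagates unfounded sets. Both bounds are unconditional.

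## 1 Introduction

A generative program describes many possible worlds, and any one world usually exercises a small part of the program's logic. Suppose we are populating a cave whose passages form a complete binary tree of depth $r$. Each of $n$ creatures enters at the root and turns left or right at every level, and we want to know which chambers end up occupied. In the finite-choice logic programming language of Martens, Simmons, and Arntzenius [2025], this takes four rules:

$$
\begin{aligned}
\mathit{turn}(i,d)\ \mathsf{is}\ \{0,1\} &\leftarrow \mathit{creature}(i),\ \mathit{level}(d) &&(1)\\
\mathit{at}(i,\mathsf{root}) &\leftarrow \mathit{creature}(i) &&(2)\\
\mathit{at}(i,w) &\leftarrow \mathit{at}(i,u),\ \mathit{edge}(u,d,c,w),\ \mathit{turn}(i,d)\ \mathsf{is}\ c &&(3)\\
\mathit{used}(u) &\leftarrow \mathit{at}(i,u),\ \mathit{leaf}(u) &&(4)
\end{aligned}
$$

Here $\mathit{edge}(u,d,c,w)$ says that $u$ lies at level $d$ and that turning in direction $c$ leads to $w$. Their solver, Dusa, uses $O(nr)$ rule instances to produce a world. A grounder must prepare for every creature to visit every chamber, so it produces $\Theta(n2^r)$ instances. With more premises the gap can be any polynomial. With function symbols it can be exponential, as it is for a program that collects $n$ chosen bits into a list.

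### 1.1 Grounding and Its Costs

This gap is known as the *grounding bottleneck*. It motivates lazy grounding in answer set programming [Weinzierl 2017], and avoiding it is one of the main advantages that Martens et al. report for Dusa. But a count of rule instances measures only one way of producing a ground program. It leaves open whether a different ground program would serve as well.

If we ask only for the same solutions, the question has a classical answer. A nondeterministic computation can be expressed by a formula of nearly linear size [Gurevich and Shelah 1989], so a ground program can guess a run of the lazy solver and check it. That encoding makes no promise about propagation. Dusa marks a chamber as used once one creature's turns are known, whichever creature that is and whatever else is undecided. Deductions like this are what keep a generative program out of dead ends.

We therefore ask how large a ground program must be if propagation on it is to make the lazy solver's deductions, in whatever order the decisions arrive.

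### 1.2 Grounding Without Instantiating

We measure a program by a bound $T$ on its input, its visible facts, and the prefix firings of a *single* solution (Section 2). The answer depends on whether every solution must be preserved.

- **If each solution may be lost with small probability, the overhead is polylogarithmic.** Size $\lambda T\,\mathrm{polylog}\,T$ suffices for loss probability $2^{-\lambda}$, however large the ordinary grounding is. We express the solver's deductions in datalog (Section 3), and then hash the facts that might be derived onto a fixed network of Horn rules (Section 4).
- **If no solution may be lost, the worst-case overhead is the logarithm $H$ of the number of solutions**, up to polylogarithmic factors. The cave program gives the lower bound (Section 5). For that program, ordinary instantiation is optimal up to a constant factor.

The upper bound also carries monotone circuit lower bounds over to lazily evaluated programs with function symbols (Section 6). Our results are asymptotic, and the polylogarithmic factors are large.

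## 2 Defining Faithful Encodings

### 2.1 Programs and Runs

We begin with the language of Martens et al. A *fact* $a\ \mathsf{is}\ v$ gives a ground attribute $a=p(\bar t)$ the ground term $v$ as its value. A *database* is a set of facts giving each attribute at most one value. Rules are *open*, $a\ \mathsf{is?}\ v\leftarrow F$, or *closed*, $a\ \mathsf{is}\ \{v_1,\dots,v_m\}\leftarrow F$. Premises have the form $a'\ \mathsf{is}\ v'$ and bind every variable of the head. We also allow disequalities between variables bound by earlier premises. A predicate written without a value has the value $\mathsf{unit}$.

A ground rule instance is *active* in a database where its premises hold, and it then *offers* the facts listed in its head. A database is *saturated* if the attribute of every active instance has a value, which must be one of the listed values if the instance is closed. A *solution* is a saturated database built from $\varnothing$ by finitely many additions of offered facts. We call a rule *branching* if it is open or lists at least two values.

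Throughout, the program $P$ is fixed, as are the predicates and the non-constant function symbols. The *input* $I$ is a finite set of facts, treated as closed rules without premises. The next two definitions spell out the abstract algorithm of Martens et al. [2025, Section 6.1].

**Definition 2.1 (States and options).** A *state* $\Delta$ maps each attribute either to $\mathsf{just}\,v$, which *allows* only $v$, or to $\mathsf{noneOf}\,X$, which allows every value outside $X$. Let $\Delta^-=\{a\ \mathsf{is}\ v:\Delta[a]=\mathsf{just}\,v\}$. The *options* for $a$ depend on the instances for $a$ that are active in $\Delta^-$.

- If some closed instance is active, the options are the constraints $\mathsf{just}\,v$ such that $\Delta[a]$ allows $v$ and every active closed instance lists $v$.
- Otherwise, if $\Delta[a]=\mathsf{just}\,v$, this is the only option.
- Otherwise $\Delta[a]=\mathsf{noneOf}\,X$. Let $O$ be the set of values offered by active open instances. The options are $\mathsf{noneOf}(X\cup O)$ and each $\mathsf{just}\,v$ with $v\in O\setminus X$.

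**Definition 2.2 (Runs).** A state *fails* if some attribute has no option. It is *final* if $\Delta[a]$ is the only option for every $a$. A *run* starts with every attribute at $\mathsf{noneOf}\,\varnothing$. Each step, taken from a state that does not fail, changes one $\Delta[a]$ to an option for $a$. The step is a *deduction* if there was exactly one option, and a *decision* otherwise.

A state is *positive* if it contains no $\mathsf{noneOf}\,X$ with $X\neq\varnothing$. The solutions are exactly the databases $\Delta^-$ for positive final states $\Delta$ of runs [Martens et al. 2025, Theorems 5.12 and 6.2]. Dusa follows the *deduce-then-choose* strategy, deciding only when no deduction is available. Our upper bound covers all runs.

**Definition 2.3 (Interfaces).** An *interface* is a finite set $V$ of *visible* facts that includes every fact offered by a branching rule in any state of any run. A *literal* is $\varphi$ or $\neg\varphi$ for $\varphi\in V$.

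- The *trace* $\mathrm{tr}(D)$ contains $\varphi$ for $\varphi\in V\cap D$ and $\neg\varphi$ for $\varphi\in V\setminus D$.
- The set $\mathrm{lit}(\Delta)$ contains the visible facts of $\Delta^-$, and the literals $\neg(a\ \mathsf{is}\ v)$ such that $\Delta[a]$ does not allow $v$.
- A decision for $\mathsf{just}\,v$ contributes the *decision literal* $a\ \mathsf{is}\ v$. A decision for $\mathsf{noneOf}(X\cup O)$ contributes $\neg(a\ \mathsf{is}\ v)$ for each $v\in O\setminus X$.

**Definition 2.4 (Cost).** A *prefix firing* in $D$ is an instance of an initial segment of a rule's premises that holds in $D$ [McAllester 2002]. Let $\|S\|$ count the facts and distinct subterms of $S$. A *cost bound* is a number $T\ge 2$ that is at least $\|I\|+\|V\|$ and at least the number of prefix firings in each solution. The *entropy* $H$ is the binary logarithm of the number of solutions, or $1$ if there are fewer than two.

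We write $\tilde O$ to hide factors polylogarithmic in $T$, with constants depending on $P$.

Most derived facts need not be visible. For example, the canonical representative program of Martens et al. can derive quadratically many different facts across its solutions. Its branching rule offers only one fact per node, so it has a cost bound linear in the size of the graph.

### 2.2 Ground Programs

A *ground program* is a finite set of variable-free normal rules, choice rules, and constraints, under the stable model semantics. Its *size* is its number of literal occurrences. By *propagation* we mean unit propagation on the completion, with a variable for each rule body, together with the falsification of unfounded sets [Gebser et al. 2012]. Propagation is sound: from literals true in a stable model it derives only literals true in that model.

**Definition 2.5 (Faithful encodings).** A ground program $G$ whose atoms include $V$ is a *faithful encoding* if the following conditions hold.

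1. Every stable model of $G$, restricted to $V$, is the trace of a solution.
2. For every run ending in a state $\Delta$, propagation from the run's decision literals derives either a conflict or all of $\mathrm{lit}(\Delta)$.
3. If that $\Delta$ fails, or is final and not positive, propagation derives a conflict. If it is final and positive, propagation derives a conflict or all of $\mathrm{tr}(\Delta^-)$.

$G$ *keeps* a solution if the trace of that solution extends to a stable model. It is *lossless* if it keeps every solution.

By soundness, no conflict arises on a run that leads to a kept solution. A ground solver that copies Dusa's decisions therefore reaches every kept solution that Dusa reaches, and abandons every failing branch no later than Dusa does.

### 2.3 The Size of Faithful Encodings

**Theorem 2.6 (Upper bound).** *Fix $P$. Given an input $I$, an interface $V$, a cost bound $T$, and an integer $\lambda\geq1$, a randomized algorithm outputs a ground program $G$ in time $\tilde O(\lambda T)$. Always, $G$ is a faithful encoding, even if propagation is limited to unit propagation. Each solution is kept with probability at least $1-2^{-\lambda}$.*

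*In particular, there is a lossless faithful encoding of size $\tilde O(HT)$, which is $\tilde O(T^2)$.*

**Theorem 2.7 (Lower bound).** *Let $r\ge2$ and $1\le n\le 2^r/r$. The cave program, with its $\mathit{turn}$ and $\mathit{used}$ facts visible, has a cost bound $T=\Theta(2^r)$ and entropy $H=nr$. Every lossless faithful encoding has size $\Omega(n2^r)=\Omega(HT/\log T)$.*

*Moreover, for $\lambda=H+1$, a random faithful encoding that keeps each solution with probability at least $1-2^{-\lambda}$ has expected size $\Omega(\lambda T/\log T)$.*

## 3 Deduction as Datalog

Our first step is to describe the required propagation by a datalog program without negation. Number the visible facts, so that a literal $\ell$ is a pair $(k,1)$ or $(k,0)$. The program reads facts $\mathit{given}(\ell)$. Its *outputs* are the facts $\mathit{implied}(\ell)$ and $\mathit{fail}$.

### 3.1 Simulating Deductions

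We treat attributes as terms. The program has a fact $\mathit{visible}(k,a,v)$ if the $k$th visible fact is $a\ \mathsf{is}\ v$, and a fact $\mathit{head}(a,v)$ for each input fact $a\ \mathsf{is}\ v$. The predicate $\mathit{val}$ records values, $\mathit{cand}$ candidate values, and $\mathit{ex}$ excluded values.

$$
\begin{aligned}
\mathit{val}(a,v)&\leftarrow \mathit{visible}(k,a,v),\ \mathit{given}(k,1) &&(5)\\
\mathit{ex}(a,v)&\leftarrow \mathit{visible}(k,a,v),\ \mathit{given}(k,0) &&(6)\\
\mathit{head}(a,\bar v)&\leftarrow F &&(7)\\
\mathit{cand}(a,v_i)&\leftarrow \mathit{head}(a,\bar v) &&(8)\\
\mathit{cand}(a,v)&\leftarrow \mathit{visible}(k,a,v) &&(9)\\
\mathit{ex}(a,v)&\leftarrow \mathit{cand}(a,v),\ \mathit{val}(a,w),\ v\ne w &&(10)\\
\mathit{ex}(a,v)&\leftarrow \mathit{cand}(a,v),\ \mathit{head}(a,\bar v),\ v\notin\bar v &&(11)\\
\mathit{val}(a,v_i)&\leftarrow \mathit{head}(a,\bar v),\ \textstyle\bigwedge_j\big(v_j=v_i\vee \mathit{ex}(a,v_j)\big) &&(12)\\
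\mathit{fail}&\leftarrow \mathit{val}(a,v),\ \mathit{ex}(a,v) &&(13)\\
\mathit{implied}(k,1)&\leftarrow \mathit{visible}(k,a,v),\ \mathit{val}(a,v) &&(14)\\
\mathit{implied}(k,0)&\leftarrow \mathit{visible}(k,a,v),\ \mathit{ex}(a,v) &&(15)
\end{aligned}
$$

Rule 7 appears once for each closed rule $a\ \mathsf{is}\ \{\bar v\}\leftarrow F$ of $P$, with each premise $a'\ \mathsf{is}\ v'$ read as $\mathit{val}(a',v')$. Rules 8, 11, and 12 abbreviate finitely many Horn rules. Write $\mathrm{Ded}(\beta)$ for the least model when the literals in $\beta$ are given.

**Lemma 3.1.**

1. *If $\beta$ contains the decision literals of a run ending in $\Delta$, then $\mathrm{Ded}(\beta)$ contains $\mathit{implied}(\ell)$ for all $\ell\in\mathrm{lit}(\Delta)$. It contains $\mathit{fail}$ if $\Delta$ fails.*
2. *If $D$ is a solution, then in $\mathrm{Ded}(\mathrm{tr}(D))$ every $\mathit{val}$ fact belongs to $D$ and no $\mathit{ex}$ fact does. Hence every output is $\mathit{implied}(\ell)$ for some $\ell\in\mathrm{tr}(D)$.*

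*Proof.* For the first part, we maintain an invariant along the run: $\mathit{val}(a,v)$ is derived when $\Delta[a]=\mathsf{just}\,v$, and $\mathit{ex}(a,v)$ is derived when $\Delta[a]=\mathsf{noneOf}\,X$ and $v\in X$. Under this invariant, rule 7 derives all active closed heads. With rules 10 and 11, every candidate is excluded that $\Delta[a]$ does not allow or that some active closed head omits.

Rules 5 and 6 preserve the invariant across a decision. A deduction requires an active closed instance, because otherwise a unique option equals $\Delta[a]$. Every value of that instance other than the deduced one is excluded, so rule 12 preserves the invariant. Rules 9, 14, and 15 now give $\mathrm{lit}(\Delta)$. If $\Delta$ fails, all values of some active closed instance are excluded, and rules 12 and 13 derive $\mathit{fail}$.

The second part is an induction on derivations. Each derived $\mathit{head}(a,\bar v)$ comes from an instance active in $D$, so by saturation $\bar v$ contains the value of $a$ in $D$. Rules 6, 10, and 11 therefore never exclude that value, and rule 12 can derive no other. ∎

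### 3.2 Recognizing Solutions

Deduction alone does not verify that chosen facts were offered, or that open rules are satisfied. For this we use a deterministic *checker* that queries a consistent set $\beta$ of literals. The checker gets *stuck* if it queries a fact that $\beta$ does not assign.

Starting from $D=\varnothing$, the checker processes rule instances as they become active in $D$.

- For a non-branching instance, it adds the offered fact.
- For a branching instance, it queries each offered fact and adds those that are true.

It *rejects*, with output $\mathit{fail}$, if a fact to be queried is not visible, if an attribute receives two values, or if it exceeds a time limit. When no instances remain, it rejects unless $D$ is saturated. Otherwise it *accepts* and outputs $\mathit{implied}(\ell)$ for all $\ell\in\mathrm{tr}(D)$.

McAllester's [2002] evaluation procedure uses a constant number of dictionary operations per fact and per prefix firing. With balanced trees, a database with at most $T$ prefix firings is therefore processed in time $\tilde O(T)$. We take this bound as the time limit.

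**Lemma 3.2.**

1. *If the checker accepts, $D$ is a solution.*
2. *Let $\Delta$ be a final state of a run and let $\beta\supseteq\mathrm{lit}(\Delta)$. Then the checker does not get stuck. If it accepts, $\Delta$ is positive and $D=\Delta^-$.*
3. *On the trace of a solution, the checker rebuilds that solution and accepts.*

*Proof.* The first part holds because only offered facts are added and saturation is tested.

For the second, we show by induction that $D\subseteq\Delta^-$ throughout. Each processed instance is then active in $\Delta^-$. Since $\Delta$ is final, a non-branching instance offers a fact of $\Delta^-$. Likewise, each fact offered by a branching instance is visible, and is either in $\Delta^-$ or not allowed by $\Delta$. So $\mathrm{lit}(\Delta)$ answers every query, and the inclusion is preserved.

If the checker exhausts its instances, then $\Delta^-\subseteq D$ by induction along the run, because each fact of $\Delta^-$ was offered in an earlier state. Finally, if $\Delta[a]=\mathsf{noneOf}\,X$ with $X\neq\varnothing$, then $a$ has an active open instance and no value. In that case $D$ is not saturated.

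For the third part, write the solution as $\Delta^-$ with $\Delta$ positive and final. Then $\mathrm{lit}(\Delta)\subseteq\mathrm{tr}(\Delta^-)$. The inclusion $D\subseteq\Delta^-$ rules out each early rejection, and the checker ends with the saturated database $\Delta^-$. ∎

In particular, a solution is determined by its trace, so $H\le T$.

### 3.3 Word Programs

**Definition 3.3 (Word programs).** A *word program* $Q$ is a fixed set of datalog rules, without negation or function symbols, whose constants are $b$-bit words. A premise may also be a built-in test or assignment that applies a circuit of size $\mathrm{poly}(b)$ to previously bound variables. We write $Q(E)$ for the least model containing the facts $E$. Its *cost* is its number of facts plus its number of prefix firings.

**Lemma 3.4.** *There is a word program $Q$ with $b=O(\log T)$, and a random set of facts $E_0$ that can be sampled in time $\tilde O(T)$, with the following properties. Write $Q[\beta]$ for $Q(E_0\cup\{\mathit{given}(\ell):\ell\in\beta\})$.*

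1. *Always, for every consistent $\beta$, $Q[\beta]$ contains the outputs of $\mathrm{Ded}(\beta)$ and of the checker on $\beta$.*
2. *For each solution $D$, with probability at least $7/8$, $Q[\mathrm{tr}(D)]$ has cost $\tilde O(T)$ and every output in it is $\mathit{implied}(\ell)$ for some $\ell\in\mathrm{tr}(D)$.*

The proof is in Appendix A. It replaces terms by short random names and derives every output if two names collide.

## 4 Grounding by Hashing

We now have a datalog program that is cheap on each solution, although different solutions may use different facts. We would like to store whichever facts arise in a small shared memory. Horn rules cannot allocate that memory in the usual way, because they can neither observe that a location is free nor retract a write. So we let writes collide, and arrange that collisions can only add conclusions.

**Theorem 4.1.** *Fix a word program $Q$. Given lists of facts $X$ and $Y$ and a number $M\ge |X|+|Y|+2$, one can sample in time $M\,\mathrm{poly}(b,\log M)$ a propositional Horn program $N$ with input atoms indexed by $X$ and output atoms indexed by $Y$. For each $E\subseteq X$, the set $N(E)$ of derived outputs satisfies the following.*

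1. *Always, $N(E)\supseteq Q(E)\cap Y$.*
2. *If $Q(E)$ has cost at most $M$, then $N(E)=Q(E)\cap Y$ with probability at least $3/4$.*

The proof takes three steps.

### 4.1 Removing Joins

**Definition 4.2 (Guarded systems).** A *guarded system* $R$ on $B$-bit strings consists of a constant number of partial maps $\varphi\mapsto(\chi,\psi)$, computed by circuits of size $\mathrm{poly}(B)$. Each stands for the rules $\psi\leftarrow\varphi,\chi$. We write $R(E)$ for the closure of $E$ under these rules.

Thus the first premise of a rule determines the rest of it. A rule with one premise is obtained by taking $\chi=\varphi$.

**Lemma 4.3.** *For each word program $Q$ there is a guarded system $R$ with $B=O(b)$ and a constant-size set $A$ such that, for all $E$, the facts of $Q$ in $R(E\cup A)$ are exactly $Q(E)$. If $Q(E)$ has cost at most $M$, where $M\geq1$, then $|R(E\cup A)|=O(bM)$.*

*Proof.* We use separate auxiliary tags for each rule of $Q$. A string $\mathit{sup}_i(\sigma)$ records that the substitution $\sigma$ satisfies the rule's first $i$ premises. The set $A$ contains the strings $\mathit{sup}_0(\varnothing)$. Passing a built-in premise, and deriving the head from the last $\mathit{sup}_i$, are rules with one premise.

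Suppose the $i$th premise is an ordinary atom $F_i$. Let $\bar x$ list its variables that earlier premises bind. Concatenate the values of its other variables into a bit string $w$, whose length is fixed and $O(b)$. With $c$ ranging over bits and $u$ over proper prefixes, we use these rules:

$$
\begin{aligned}
\mathit{idx}_i(\bar x,w)&\leftarrow F_i\\
\mathit{idx}_i(\bar x,u)&\leftarrow \mathit{idx}_i(\bar x,uc)\\
\mathit{try}_i(\sigma,\epsilon)&\leftarrow \mathit{sup}_{i-1}(\sigma),\ \mathit{idx}_i(\sigma\bar x,\epsilon)\\
\mathit{try}_i(\sigma,uc)&\leftarrow \mathit{try}_i(\sigma,u),\ \mathit{idx}_i(\sigma\bar x,uc)\\
\mathit{sup}_i(\sigma,w)&\leftarrow \mathit{try}_i(\sigma,w)
\end{aligned}
$$

For each value of $c$ these rules are guarded. The $\mathit{idx}_i$ strings form a trie of the facts matching $F_i$, with $O(b)$ strings per fact. The string $\mathit{try}_i(\sigma,u)$ is derived exactly when $\mathit{sup}_{i-1}(\sigma)$ is derived and $u$ is a prefix of some $w$ that extends $\sigma$ to satisfy $F_i$. So the $\mathit{sup}_i$ strings with $i\ge1$ are exactly the prefix firings, and there are $O(b)$ $\mathit{try}$ strings per prefix firing. ∎

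### 4.2 Routing Facts

**Definition 4.4 (Set networks).** A *set network* is a system of equations whose unknowns, called *nodes*, are sets of $B$-bit strings. A *source* node is either empty or one specified singleton, according to the input. Every other node equals a union of constantly many terms
$$f(Z,Z')=\{f(x,x') : x\in Z,\ x'\in Z',\ f(x,x')\text{ is defined}\},$$
where $Z,Z'$ are nodes and $f$ is a partial function given by a circuit. The network denotes its least solution.

Images, filters, and intersections are all terms of this form.

**Lemma 4.5.** *Let $R$ be a guarded system, let $X,Y$ be sets of strings, and let $K=2^L\ge\max(|X|,|Y|,2)$. One can sample a set network with $O(KL)$ nodes and circuits of size $\mathrm{poly}(B,L)$ such that, for each input $E\subseteq X$:*

1. *The output node for $\varphi\in Y$ is nonempty exactly when $\varphi\in R(E)$.*
2. *If $|R(E)|\le K$, then with probability at least $3/4$ every node has at most $d=O(L)$ elements.*

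*Proof.* Let $R$ have $\kappa$ maps, and set $d_0=2L+6$ and $d=6(\kappa d_0+1)$. Choose $g:\{0,1\}^B\to\{0,1\}^L$ whose coordinates $g_1,\dots,g_L$ are independent of one another, each being uniform and $d$-wise independent. For example, each coordinate can be one bit of a random polynomial of degree less than $d$ over $\mathrm{GF}(2^B)$.

Assign the elements of $X$ to distinct positions $u\in\{0,1\}^L$, and do the same for $Y$. Let $E_u$ and $Y_u$ be the parts of $E$ and $Y$ at position $u$; these are the sources. Write $u^t$ for $u$ with bit $t$ flipped. In the following equations $1\le t\le L$, and $\psi\leftarrow\varphi,\chi$ ranges over the rules of $R$.

$$
\begin{aligned}
\mathrm{Ask}^0_u&=Y_u\cup\{\chi:\varphi\in \mathrm{Store}_u\}\\
\mathrm{Ask}^t_u&=\{x\in \mathrm{Ask}^{t-1}_u\cup \mathrm{Ask}^{t-1}_{u^t}: g_t(x)=u_t\}\\
\mathrm{Yes}^L_u&=\mathrm{Ask}^L_u\cap \mathrm{Store}_u\\
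\mathrm{Yes}^{t-1}_u&=\mathrm{Ask}^{t-1}_u\cap(\mathrm{Yes}^t_u\cup \mathrm{Yes}^t_{u^t})\\
\mathrm{Put}^0_u&=E_u\cup\{\psi:\varphi\in \mathrm{Store}_u,\ \chi\in \mathrm{Yes}^0_u\}\\
\mathrm{Put}^t_u&=\{x\in \mathrm{Put}^{t-1}_u\cup \mathrm{Put}^{t-1}_{u^t}: g_t(x)=u_t\}\\
\mathrm{Store}_u&=\mathrm{Put}^L_u
\end{aligned}
$$

The output nodes are $Y_u\cap\mathrm{Yes}^0_u$.

*Correctness.* Let $W^t_u$ be the union of $\mathrm{Ask}^0_s$ over the $2^t$ positions $s$ that agree with $u$ after bit $t$. By induction on $t$, $\mathrm{Ask}^t_u$ consists of the $x\in W^t_u$ for which $g(x)$ agrees with $u$ on the first $t$ bits. The same description holds for $\mathrm{Put}$.

Let $S=\bigcup_s\mathrm{Put}^0_s$. Then $\mathrm{Store}_u=\{\varphi\in S:g(\varphi)=u\}$, and downward induction on $t$ gives $\mathrm{Yes}^t_u=\mathrm{Ask}^t_u\cap S$. So $S$ contains $E$ and is closed under $R$. Conversely, iterating the equations from empty sets places only members of $R(E)$ in $\mathrm{Put}$, $\mathrm{Store}$, and $\mathrm{Yes}$. Hence $S=R(E)$, which does not depend on $g$.

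*Loads.* Consider a sum of $d$-wise independent indicators with mean at most $\mu$. For an integer $k$ with $6\mu\le k\le d$, the sum reaches $k$ with probability at most $\mu^k/k!\le2^{-k}$. In particular, $|\mathrm{Store}_u|\geq d_0$ has probability at most $2^{-d_0}$.

Fix $t$ and $u$, and condition on $g_{t+1},\dots,g_L$. This determines the set $\Phi$ of members of $S$ whose hash agrees with $u$ after bit $t$, and so it determines $W^t_u$. If $|\Phi|\le2^td_0$, then $|W^t_u|\le2^t(\kappa d_0+1)$. Each member of $W^t_u$ enters $\mathrm{Ask}^t_u$ with probability $2^{-t}$, $d$-wise independently. Thus
$$\Pr\big[\,|\Phi|\le 2^td_0\text{ and }|\mathrm{Ask}^t_u|\ge d\,\big]\le2^{-d}.$$
The same argument applies to $\mathrm{Put}^t_u$, whose candidates are determined by $\Phi$, $E$, and $S$.

The condition on $\Phi$ holds whenever all stores have fewer than $d_0$ elements. Also $\mathrm{Yes}^t_u\subseteq\mathrm{Ask}^t_u$. So the total failure probability is at most $K2^{-d_0}+2(L+1)K2^{-d}\le1/4$. ∎

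### 4.3 Representing Small Sets

A single string can be stored on two atoms per bit, one for each value of the bit. If two strings are stored on the same atoms, they become indistinguishable from all their mixtures. We therefore store each set in many hash tables, and accept a conclusion only when every table supports it.

**Lemma 4.6.** *Given a set network and a number $d$, one can build a Horn program with an atom for each node, as follows. The atom is derived whenever the node is nonempty. On inputs where every node has at most $d$ elements, it is derived only if the node is nonempty. The size and construction time per node are polynomial in $d$, $B$, and the sizes of the node's circuits.*

*Proof.* Take a prime $q>2d^2B$ with $q=O(d^2B)$. For $j\in\mathbb F_q$ define
$$h_j(x)=\sum_{i<B}x_ij^i \bmod q.$$
Two distinct strings collide for fewer than $B$ values of $j$. So on any set of at most $2d$ strings, some $h_j$ is injective. The *signature* of a set $U$ is
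$$\mathrm{sig}(U)=\{(j,h_j(x),i,x_i):x\in U,\ j\in\mathbb F_q,\ i<B\}.$$
Each node gets one atom per possible quadruple. We call the atoms $(j,z,\cdot,\cdot)$ *bucket $z$ of table $j$*. Signatures preserve unions, and a source can assert its signature directly. It remains to implement a term $f(Z,Z')$.

Start with a circuit that maps $x,x'$ to the indicator vector of $\mathrm{sig}(\{f(x,x')\})$, or to zero if $f(x,x')$ is undefined. By De Morgan's laws, make it monotone in the literals "$x_i=c$" and "$x'_i=c$." For each $j,z,z'$, take a copy $C_{j,z,z'}$ that reads these literals from the atoms $(j,z,i,c)$ of $Z$ and $(j,z',i,c)$ of $Z'$. Conjoin each output with the condition that both buckets contain a true atom. The term contributes the vector
$$\bigwedge_j\ \bigvee_{z,z'}\ C_{j,z,z'}$$
to the atoms of the node it helps define. This is a monotone circuit, so it can be written as Horn rules. It has two properties.

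First, suppose the true atoms of $Z$ and $Z'$ include $\mathrm{sig}(U)$ and $\mathrm{sig}(U')$. Let $x\in U$ and $x'\in U'$. For every $j$, the copy with $z=h_j(x)$ and $z'=h_j(x')$ receives at least the literals describing $x$ and $x'$. By monotonicity, the contribution includes $\mathrm{sig}(f(U,U'))$.

Second, suppose the true atoms are exactly these signatures and $|U|,|U'|\le d$. Choose $j$ with $h_j$ injective on $U\cup U'$. Each bucket of table $j$ is then empty or describes exactly one member, so the $j$th conjunct equals $\mathrm{sig}(f(U,U'))$. The whole contribution therefore equals it too.

By the first property and induction on the iteration of the network, the least model of the Horn program includes the signature of every node. If all nodes have at most $d$ elements, the second property shows that these signatures, with the gate values they induce, form a model. The least model then contains nothing more. The required atom for a node is the disjunction of its signature atoms. ∎

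*Proof of Theorem 4.1.* Apply Lemma 4.3, and add $A$ to $X$ as inputs that are always present. Apply Lemma 4.5 with $K=O(bM)$, and then Lemma 4.6. ∎

### 4.4 Assembling the Encoding

*Proof of Theorem 2.6.* Sample $E_0$ by Lemma 3.4. Apply Theorem 4.1 with $X$ consisting of $E_0$ and all facts $\mathit{given}(\ell)$, with $Y$ consisting of the outputs, and with $M=\tilde O(T)$ at least the cost in Lemma 3.4(2). Assert the input atoms for $E_0$ as facts. Repeat all of this independently to obtain *copies* $N_1,\dots,N_\lambda$ on disjoint atoms.

The program $G$ consists of these copies and the following rules. Here $\bar\ell$ is the complement of $\ell$, and negative literals in rule bodies use default negation.

$$
\begin{aligned}
\{\varphi\}&\leftarrow &&\text{for each }\varphi\in V\\
\mathit{given}_c(\ell)&\leftarrow\ell&&\text{for each literal }\ell\text{ and copy }c\\
&\leftarrow \mathit{implied}_1(\ell),\dots,\mathit{implied}_\lambda(\ell),\ \bar\ell&&\text{for each literal }\ell\\
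&\leftarrow \mathit{fail}_1,\dots,\mathit{fail}_\lambda
\end{aligned}
$$

This takes time $\tilde O(\lambda T)$. A total assignment $\beta$ to $V$ extends to a stable model exactly when the least models of the copies on $\beta$ satisfy the constraints. By Lemma 3.4(1) and Theorem 4.1(1), on any consistent $\beta$, *every* copy derives the outputs of $\mathrm{Ded}(\beta)$ and of the checker.

*No spurious models.* Suppose a total $\beta$ extends to a stable model. The checker cannot get stuck on $\beta$, and the last constraint shows that it does not reject. So it outputs $\mathrm{tr}(D)$ for a solution $D$. The other constraints force $\beta=\mathrm{tr}(D)$.

*Propagation.* Take a run ending in $\Delta$, and suppose unit propagation from its decision literals reaches no conflict. Let $\beta$ be the literals over $V$ that it derives. Unit propagation also derives the least model of every copy on $\beta$. By Lemma 3.1(1) and the constraints, $\Delta$ does not fail and $\mathrm{lit}(\Delta)\subseteq\beta$. If $\Delta$ is final, then by Lemma 3.2(2) the checker halts on $\beta$. Rejection would cause a conflict, so it accepts. Hence $\Delta$ is positive and $\mathrm{tr}(\Delta^-)\subseteq\beta$.

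*Keeping solutions.* Fix a solution $D$. With probability at least $1-\frac18-\frac14>\frac12$, a given copy derives on $\mathrm{tr}(D)$ no output except $\mathit{implied}(\ell)$ for $\ell\in\mathrm{tr}(D)$. One such copy satisfies all the constraints. So $D$ is lost with probability at most $2^{-\lambda}$.

Finally, take $\lambda=\lceil H\rceil+k$ with $k\geq1$. By a union bound, $G$ is lossless with probability at least $1-2^{-k}$. We saw in Section 3.2 that $H\le T$. ∎

## 5 Why Lossless Encodings Must Be Large

The factor $H$ came from a union bound, so it might look like an artifact of hashing. We now show that no lossless encoding of the cave program avoids it. If few gates are dedicated to some chamber, then creatures bound for other chambers can jointly produce all the evidence that it is occupied.

### 5.1 Propagation Circuits

**Definition 5.1 (Propagation circuits).** A *propagation circuit* is a finite directed graph, possibly cyclic. Its nodes are inputs and AND or OR gates of fan-in at most two. Each gate is marked *inductive* or *coinductive*. A set $Z$ of nodes *fires* a gate if the gate evaluates to true when the nodes in $Z$ are true. The set $Z$ is *closed* if it contains

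- every inductive gate that it fires, and
- every set $W$ of coinductive gates all of which are fired by $Z\cup W$.

For a set $\alpha$ of inputs, $\mathrm{cl}(\alpha)$ is the least closed set containing $\alpha$.

**Lemma 5.2.** *A ground program of size $s$ has a propagation circuit with $O(s)$ gates, with an input and a gate $[\ell]$ for each literal $\ell$ over the atoms occurring in it. If $\alpha$ extends to a stable model, then $[\ell]\in\mathrm{cl}(\alpha)$ exactly when propagation from $\alpha$ derives $\ell$.*

*Proof.* The completion has total size $O(s)$. For a clause of length $k$, prefix and suffix conjunctions use $O(k)$ gates to test, for each literal, whether all the others are false. The gate $[\ell]$ is the disjunction of its input and these tests. Body variables are treated in the same way, and all these gates are inductive.

For unfounded sets, add coinductive gates $u_p=\bigwedge_\rho u_\rho$, where $\rho$ ranges over the rules with head $p$. Here $u_\rho$ is the disjunction of $[\neg\mathrm{body}(\rho)]$ and the gates $u_{p'}$ for the positive body atoms $p'$ of $\rho$. The self-supporting sets of these gates describe exactly the unfounded sets. Make $u_p$ a further disjunct of $[\neg p]$. Splitting wide gates into binary trees leaves $O(s)$ gates. ∎

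For a set $\Pi$ of gates, let $\partial\Pi$ be the set of nodes outside $\Pi$ that feed a gate in $\Pi$. Then $|\partial\Pi|\le2|\Pi|$.

**Lemma 5.3 (Locality).** *If a closed set $Z$ contains $\mathrm{cl}(\alpha)\cap\partial\Pi$, then it contains $\mathrm{cl}(\alpha)\cap\Pi$.*

*Proof.* Build $\mathrm{cl}(\alpha)$ from $\alpha$ by adding one inductive gate or one coinductive set at a time. We show that the current set $C$ satisfies $C\cap\Pi\subseteq Z$. Initially $C$ contains no gates.

If $C$ fires an inductive gate of $\Pi$, the nodes of $C$ that feed it lie in $\Pi\cup\partial\Pi$, and hence in $Z$. So the gate is in $Z$. If a coinductive set $W$ is added, the same reasoning shows that $Z\cup(W\cap\Pi)$ fires every gate of $W\cap\Pi$. So $W\cap\Pi\subseteq Z$. ∎

### 5.2 Counting Private Gates

**Lemma 5.4.** *Let $U\geq2$. Suppose a propagation circuit has sets of inputs $\alpha_{i,k}$ and gates $y_k$, for $1\le i\le n$ and $1\le k\le U$, such that:*

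1. *$y_k\in\mathrm{cl}(\alpha_{i,k})$ for all $i$ and $k$.*
2. *$y_k\notin\mathrm{cl}(\alpha_{1,k_1}\cup\dots\cup\alpha_{n,k_n})$ whenever every $k_i$ differs from $k$.*
3. *Each input in $\alpha_{i,k}$ also lies in $\alpha_{i,k'}$ for some $k'\ne k$.*

*Then the circuit has more than $nU/4$ gates.*

*Proof.* For a node $g$, define
$$
\begin{aligned}
\mathrm{rows}(g)&=\{i: g\in\mathrm{cl}(\alpha_{i,k'})\text{ for some }k'\},\\
\mathrm{rows}_k(g)&=\{i: g\in\mathrm{cl}(\alpha_{i,k'})\text{ for some }k'\neq k\}.
\end{aligned}
$$
Call $g$ *private to $k$* if $|\mathrm{rows}_k(g)|<|\mathrm{rows}(g)|/2$. For $k\ne k'$ we have $\mathrm{rows}_k(g)\cup\mathrm{rows}_{k'}(g)=\mathrm{rows}(g)$, so a node is private to at most one $k$. By condition 3, no input is private. By conditions 1 and 2, $\mathrm{rows}(y_k)$ contains every $i$ and $\mathrm{rows}_k(y_k)$ is empty, so $y_k$ is private to $k$.

Fix $k$, and let $\Pi$ be the set of gates private to $k$. It suffices to show $|\Pi|>n/4$, so suppose otherwise. Put $F_i=\partial\Pi\cap\mathrm{cl}(\alpha_{i,k})$. A node $g\in\partial\Pi$ belongs to at most $|\mathrm{rows}(g)|$ of the sets $F_i$. It is not private to $k$, so $|\mathrm{rows}(g)|\le2|\mathrm{rows}_k(g)|$. Therefore
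$$\sum_{i=1}^n\ \sum_{g\in F_i}\frac1{|\mathrm{rows}_k(g)|}\ \le\ 2|\partial\Pi|\ \le\ 4|\Pi|\ \le\ n .$$

Choose $i$ whose inner sum is at most 1. List $F_i$ as $g_1,g_2,\dots$ in nondecreasing order of $|\mathrm{rows}_k(g)|$. The first $j$ terms of the sum total at least $j/|\mathrm{rows}_k(g_j)|$, so $|\mathrm{rows}_k(g_j)|\ge j$. We can thus greedily choose distinct indices $i_j\in\mathrm{rows}_k(g_j)$.

For each $j$, choose $k_{i_j}\neq k$ with $g_j\in\mathrm{cl}(\alpha_{i_j,k_{i_j}})$. Give every remaining index any value other than $k$. The closed set $\mathrm{cl}(\alpha_{1,k_1}\cup\dots\cup\alpha_{n,k_n})$ contains $F_i$. By Lemma 5.3 it contains $\mathrm{cl}(\alpha_{i,k})\cap\Pi$, and hence $y_k$. This contradicts condition 2. ∎

*Proof of Theorem 2.7.* The input and interface have size $\Theta(2^r+nr)=\Theta(2^r)$. There are $2^{nr}$ solutions, each with $O(nr)$ prefix firings.

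Let $G$ be a lossless faithful encoding, and take its circuit from Lemma 5.2. Let $\alpha_{i,k}$ be the $r$ positive $\mathit{turn}$ literals that lead creature $i$ to leaf $k$, and let $y_k=[\mathit{used}(k)]$.

There is a deduce-then-choose run that makes exactly these decisions and derives $\mathit{used}(k)$. Propagation from $\alpha_{i,k}$ cannot reach a conflict, because $G$ is lossless. Faithfulness therefore gives condition 1. The union in condition 2 lies in the trace of a solution without $\mathit{used}(k)$, so that condition follows from soundness. Condition 3 holds because $r\ge2$. Lemma 5.4 gives the bound $\Omega(n2^r)$.

For the last claim, a union bound shows that such a random encoding is lossless with probability at least $1/2$. ∎

### 5.3 Avoiding Dead Ends

The lower bound does not depend on imitating Dusa in particular. It also applies when we ask only that the ground solver never need to backtrack.

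Call $G$ *dead-end-free* on a set of atoms if, from any assignment to some of them that extends to a stable model, propagation derives every literal over those atoms that holds in all such extensions. This is propagation completeness [Bordeaux and Marques-Silva 2012] restricted to satisfiable assignments. It ensures that any decision on those atoms is safe after propagation.

**Corollary 5.5.** *There is a fixed function-free program whose decisions are Boolean, and a family of inputs with cost bounds $T\to\infty$, on which deduce-then-choose always reaches a solution without backtracking. Every ground program that has the same solutions on the decided attributes, and is dead-end-free on them, has size $\Omega(T^2/\log^2T)$.*

*Proof.* Use the same tree, with $n=\lfloor2^r/r^2\rfloor$ and $r\geq4$. Closed rules give the attributes $\mathit{mark}(i,d,c)$ and $\mathit{ban}(k)$ values in $\{\mathsf{tt},\mathsf{ff}\}$, for all creatures $i$, levels $d$, directions $c$, and leaves $k$. We forbid a creature to mark both directions at one level, or to mark the whole path to a banned leaf. With $\mathit{opp}$ relating opposite directions, the remaining rules are rule 2 and the following.

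$$
\begin{aligned}
\mathit{mark}(i,d,c')\ \mathsf{is}\ \{\mathsf{ff}\}&\leftarrow \mathit{mark}(i,d,c)\ \mathsf{is}\ \mathsf{tt},\ \mathit{opp}(c,c')\\
\mathit{at}(i,w)&\leftarrow \mathit{at}(i,u),\ \mathit{edge}(u,d,c,w),\ \mathit{mark}(i,d,c)\ \mathsf{is}\ \mathsf{tt}\\
\mathit{near}(i,w,d,c)&\leftarrow \mathit{at}(i,u),\ \mathit{edge}(u,d,c,w)\\
\mathit{near}(i,w,d,c)&\leftarrow \mathit{near}(i,u,d,c),\ \mathit{edge}(u,d',c',w),\ \mathit{mark}(i,d',c')\ \mathsf{is}\ \mathsf{tt}\\
\mathit{ban}(k)\ \mathsf{is}\ \{\mathsf{ff}\}&\leftarrow \mathit{at}(i,k),\ \mathit{leaf}(k)\\
\mathit{mark}(i,d,c)\ \mathsf{is}\ \{\mathsf{ff}\}&\leftarrow \mathit{near}(i,k,d,c),\ \mathit{ban}(k)\ \mathsf{is}\ \mathsf{tt}
\end{aligned}
$$

The fact $\mathit{near}(i,w,d,c)$ says that the path to $w$ takes direction $c$ at level $d$, and that $i$ has marked all its other steps. So the rules force an attribute to $\mathsf{ff}$ exactly when all other members of some forbidden combination are $\mathsf{tt}$. The value $\mathsf{tt}$ is assigned only by decisions, so deduce-then-choose never completes a forbidden combination.

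A solution has $O(r^2)$ prefix firings per creature, so $T=\Theta(2^r)$ is a cost bound. Apply Lemma 5.4 with $\alpha_{i,k}$ marking creature $i$'s path to $k$, and with $y_k=[\neg\mathit{ban}(k)]$. Dead-end-freeness gives condition 1, soundness gives condition 2, and condition 3 holds as before. The size is $\Omega(n2^r)=\Omega(T^2/\log^2T)$. ∎

## 6 A Limit on Lazy Deduction

Theorem 2.6 also restricts what finite-choice programs themselves can do. A programmer might hope to eliminate backtracking by adding enough deductive rules, perhaps using function symbols to build auxiliary data structures. For permutations whose entries can be decided in any order, this is necessarily expensive.

**Theorem 6.1.** *Fix a program, possibly with function symbols, whose only branching rule is*
$$\mathit{pick}(i,j)\ \mathsf{is}\ \{\mathsf{tt},\mathsf{ff}\}\leftarrow \mathit{node}(i),\ \mathit{node}(j),$$
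*where $\mathit{node}$ is supplied only by the input. Let $I_n$ be an input with $n$ nodes. Suppose that the $\mathit{pick}$ matrices of the solutions are exactly the permutation matrices, and that every deduce-then-choose execution terminates in a solution. Then $\|I_n\|$ plus the largest number of prefix firings in a solution is at least $2^{n^{1/3-o(1)}}$.*

*Proof.* Make the $\mathit{pick}$ facts visible, and let $T$ be the least cost bound. Take the lossless encoding $G$ of size $\tilde O(T^2)$ from Theorem 2.6. For a bipartite graph $\Gamma\subseteq[n]^2$, let $\alpha_\Gamma=\{\mathit{pick}(e)\ \mathsf{is}\ \mathsf{ff}:e\notin\Gamma\}$. If $\Gamma$ has a perfect matching, then $\alpha_\Gamma$ extends to a stable model and causes no conflict.

Suppose $\Gamma$ has no perfect matching. Run deduce-then-choose, always deciding $\mathsf{ff}$ for a pair outside $\Gamma$, until all such pairs have values. This run extends to a solution, so some pair $e\notin\Gamma$ has the value $\mathsf{tt}$. The run's decision literals lie in $\alpha_\Gamma$. By faithfulness, unit propagation from them derives a conflict or $\neg(\mathit{pick}(e)\ \mathsf{is}\ \mathsf{ff})$. In either case $\alpha_\Gamma$ causes a conflict.

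Unrolling the rounds of unit propagation, as Bessiere et al. [2009] do, gives an acyclic monotone circuit of size $\mathrm{poly}(T)$ that detects this conflict from the absent edges. Exchanging AND with OR gives a monotone circuit for bipartite perfect matching. Such circuits have size at least $2^{n^{1/3-o(1)}}$ [Cavalar et al. 2025, Theorem 1]. The same bound holds for $T$, and $\|V\|=O(n^2+\|I_n\|)$. ∎

## 7 Related Work

The language, its search algorithm, and the use of prefix firings to predict its performance come from Martens et al. [2025], who build on McAllester [2002]. Their comparison with ground-then-solve systems is experimental. Other responses to the grounding bottleneck interleave grounding with search [De Cat et al. 2015; Weinzierl 2017], replace constraints by propagators [Cuteri et al. 2017], or prune instances using bounds [Wittocx et al. 2010]. Semmelrock and Friedrich [2026] compare several current methods on a large application. Body-decoupled grounding [Besin et al. 2022] shares our willingness to change the encoding, and obtains bounds in terms of domain size and predicate arity. We know of no earlier propagation-preserving bound in terms of the cost of one solution.

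Bessiere et al. [2009] show that a propagator has a polynomial CNF decomposition exactly when it has polynomial monotone circuits, and they apply this to perfect matching. For function-free programs with polynomial inputs, a superpolynomial version of Theorem 6.1 follows from their argument by instantiation. Theorem 2.6 supplies the circuit when instantiation is too large. Fan et al. [2025] study circuits for datalog over semirings that are correct on all inputs. Theorem 4.1 instead exploits the sparsity of each individual input.

The closest antecedents of our upper bound are the simulations of random access machines by cyclic circuits due to Heath, Kolesnikov, and Ostrovsky [2023] and Heath [2023]. These also have polylogarithmic overhead. In their networks, the routing of a request depends on a prefix of the requests, and unused positions must be declared unused. In our setting an arbitrary subset of the inputs is missing, with no indication of which. Theorem 2.7 shows that this difference has a polynomial cost when no errors are allowed.

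Several ingredients are classical. Routing hashed addresses through a butterfly and combining equal requests follows Ranade [1991]. Our signatures are superimposed codes in the style of Kautz and Singleton [1964], with one-sided error like that of Bloom [1970] filters. Removing error by repetition and a union bound follows Adleman [1978]. Lemma 5.4 was guided by the congestion argument for oblivious routing of Borodin and Hopcroft [1985], and it combines computations in the spirit of the fusion method [Karchmer 1993].

## 8 Conclusion

We have bounded the size of ground programs that preserve the deductions of finite-choice logic programming. Relative to the input, the visible facts, and the prefix firings of one solution, the overhead is polylogarithmic if each solution need only survive with high probability. If all solutions must survive, the worst-case overhead is the entropy of the solution set, up to polylogarithmic factors.

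Three questions remain. First, our lower bounds concern the derivation of implied literals, and we do not know whether lossless encodings that only preserve conflicts can always have size $\tilde O(T)$. Second, our lossless encodings are found by a randomized algorithm with a small chance of failure, and we have no deterministic construction of the same size. Third, the encodings let a solver follow Dusa's decisions, but we have not studied how they interact with a solver's own heuristics, or whether the logarithmic factors can be made small enough for practice.

## A Compiling to a Word Program

Here we prove Lemma 3.4. The program $Q$ has one part for rules 5–15 and one for the checker. The two parts share only the $\mathit{given}$ facts and the outputs. We also add rules that derive every $\mathit{implied}(\ell)$ from $\mathit{fail}$.

### A.1 Naming Terms

For a solution $D$, let $W(D)$ contain all subterms of the attributes and values in $I$, in $V$, and in the heads of instances active in $D$. Then $|W(D)|\le T'$ for some $T'=O(T)$ computable from $P$ and $T$. All these terms have height less than $T'$.

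For each height $\eta<T'$, independently draw a function $\gamma_\eta$ from a universal family [Carter and Wegman 1979] with range size $4T'^2$. Number the symbols, and give a term of height $\eta$ the name
$$\mathrm{name}(f(t_1,\dots,t_k))=\big(\eta,\ \gamma_\eta(f,\mathrm{name}(t_1),\dots,\mathrm{name}(t_k))\big).$$
Names and hash seeds have $O(\log T)$ bits.

Condition on $\gamma_0,\dots,\gamma_{\eta-1}$, and suppose they cause no collision in $W(D)$. Distinct terms of height $\eta$ in $W(D)$ then give distinct arguments to $\gamma_\eta$, so each pair collides with probability at most $1/(4T'^2)$. Summing over pairs, naming is injective on $W(D)$ with probability at least $7/8$.

A fact $\mathit{term}(y,f,\bar x)$ records that $y$ names the symbol $f$ applied to the names $\bar x$. The set $E_0$ contains the table of seeds, the $\mathit{visible}$ and input $\mathit{head}$ facts written with names, and $\mathit{term}$ facts for all their subterms. We translate the rules as follows.

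- A rule that builds a term looks up the appropriate seed, computes the name, and also derives the $\mathit{term}$ fact. If the height would reach $T'$, it derives $\mathit{fail}$.
- Two different $\mathit{term}$ facts with the same name derive $\mathit{fail}$.
- Each $\mathit{val}$ premise in rule 7 is replaced by a new predicate on that premise's variables. The predicate is computed from the $\mathit{val}$ facts by following $\mathit{term}$ facts down the premise's pattern.
- Equalities and disequalities compare names.

### A.2 Intersecting Heads

Rule 11 could fire quadratically often, since one attribute can have many heads and many candidates. We replace it as follows. Let $m$ bound the number of values in a head, and take a prime $q>mb$ with $q=O(b)$. Define $h_j$ on names as in Lemma 4.6, and put $\mathit{num}(j)$ in $E_0$ for each $j\in\mathbb F_q$.

$$
\begin{aligned}
\mathit{avoid}(a,j,z)&\leftarrow \mathit{head}(a,\bar v),\ \mathit{num}(j),\ \mathit{num}(z),\ z\notin h_j(\bar v)\\
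\mathit{ex}(a,v)&\leftarrow \mathit{cand}(a,v),\ \mathit{num}(j),\ z=h_j(v),\ \mathit{avoid}(a,j,z)
\end{aligned}
$$

A name $v$ lies outside $\bar v$ exactly when $h_j(v)\notin h_j(\bar v)$ for some $j$. So these rules derive the same $\mathit{ex}$ facts as rule 11, using $O(b^2)$ prefix firings per head or candidate.

### A.3 Running the Checker

The checker runs for $\tilde O(T)$ steps on a random access machine with $O(\log T)$-bit words. Keep its memory in a binary trie of immutable records, copying one path on each write. This costs a factor of $O(\log T)$.

A configuration of the resulting machine consists of constantly many words, including a step counter. Each step computes on the configuration, creates a record named by the counter, reads a record by name, reads a $\mathit{given}$ fact, or emits an output. Each kind of step is expressed by word program rules whose premises are the configuration, built-ins, and at most one record or $\mathit{given}$ fact. The initial configuration and records, which describe $I$ and $V$, go into $E_0$.

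For consistent $\beta$, these rules derive exactly the configurations and outputs of the checker on $\beta$, with $O(1)$ prefix firings per step.

### A.4 Correctness

For the first part of Lemma 3.4, the checker's outputs are derived as just described. If $Q[\beta]$ contains $\mathit{fail}$, it contains all outputs, and we are done.

Suppose it does not. Then no constructed term reaches height $T'$. Naming is also injective on the terms whose $\mathit{term}$ facts, and those of all their subterms, have been derived. Indeed, a colliding pair of least height would have different $\mathit{term}$ facts with the same name, and would derive $\mathit{fail}$. So every true disequality between such terms holds between their names. By induction on derivations, each fact of $\mathrm{Ded}(\beta)$ has its named version in $Q[\beta]$, along with $\mathit{term}$ facts for its subterms.

For the second part, let $\beta=\mathrm{tr}(D)$, and suppose naming is injective on $W(D)$. By Lemma 3.1(2), every attribute and value in $\mathrm{Ded}(\beta)$ belongs to $W(D)$. By induction on derivations, the translated rules then derive only the named versions of these facts and their auxiliary facts. Lemmas 3.1(2) and 3.2(3) give the claim about outputs.

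It remains to bound the cost. There are $O(T)$ $\mathit{val}$ facts and one $\mathit{term}$ fact per name, so pattern matching and collision detection cost $O(T)$. The joins in rule 7 correspond to prefix firings in $D$, and each completed join builds constantly many terms. Hence there are $O(T)$ heads and candidates. Rule 10 finds at most one value per attribute. The replacement for rule 11 costs $O(b^2T)$, the other deduction rules cost $O(T)$, and the checker costs $\tilde O(T)$. The total is $\tilde O(T)$. ∎
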